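# A Short Proof of the Convergence of General Iteration Schemes

Claude

*Autonomous unpublished manuscript*

The convergence theorem of Argyros and Szidarovszky for point-to-set iterations with memory is first obtained, under its original assumptions, from one chain of inequalities along a subsequence. The same device then gives a direct proof of their Liapunov theorem for multistep processes on compact spaces.

## INTRODUCTION

Argyros and Szidarovszky [1, Theorem 1.1] studied iterations in which each step may depend on time and on all earlier iterates. They showed that all accumulation points are desirable, provided that there are merit functions which are locally bounded below, do not increase along the iteration, and satisfy a strict descent condition near undesirable points.

Their proof is the simplest earlier proof of the full statement known to us, and it is already short. It finds a limit for the merit values along a subsequence, transfers this limit to the entire sequence, and deduces a lower bound for all late values. We show that both assertions about the entire sequence can be omitted. It is enough to observe that the successor of one term of a subsequence comes no later than the next term. This device is not ours. It appears, for example, in the proof of Theorem 1 of Razaviyayn, Hong, and Luo [3] on successive upper-bound minimization. Our contribution is its application to the theorems of [1].

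Section 1 contains the proof of the main theorem, where the saving is modest. Two examples show that the omitted assertions are not being used implicitly, and that none of the remaining ingredients can be dropped. Section 2 treats convergence of the iterates under compactness. For the Liapunov theorem [1, Theorem 2.3] the saving is larger: we need neither a reduction to a single-step process, nor the general theorem, nor the convergence of monotone sequences. No result of the cited works is used in the proofs.

## 1

### 1.1. *The Iteration Model*

Throughout, $X$ is a first countable Hausdorff space, $S\subset X$ is the set of desirable points, and $l$ is a positive integer. A mapping $f_k:X^{k+1}\to 2^X$ is given for each $k\ge l-1$.

DEFINITION 1.1. An *iteration sequence* is a sequence $\{x_k\}_{k\ge0}$ in $X$, with arbitrary $x_0,\dots,x_{l-1}$, such that

$$x_{k+1}\in f_k(x_0,\dots,x_k)\qquad(k\ge l-1).\tag{1.1}$$

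Model (1.1) is *convergent* if no iteration sequence has an accumulation point outside $S$.

By first countability, the accumulation points of a sequence are exactly the limits of its subsequences.

Convergence theorems for point-to-set models go back to Zangwill [5], and several such theorems were compared by Tishyadhigama, Polak, and Klessig [4]. According to [1], Theorem 1.1 below extends Theorems 3.5 and 4.3 of [4], which concern single-step processes. Stage-dependent descent that need not be monotone was studied by Higle and Sen [2].

### 1.2. *Proof of the Convergence Criterion*

Let functions $c_k:X\to\mathbb R$ $(k\ge0)$ and an integer $N_1\ge0$ be given, and put $N=\max\{N_1,l-1\}$. The assumptions of [1] are as follows.

(A₁) Each $z\in X\setminus S$ has a neighborhood $U$ and a real number $b$ such that $c_k\ge b$ on $U$ for all $k\ge N_1$.

(A₂) If $k\ge N$, $u_0,\dots,u_k\in X$, and $y\in f_k(u_0,\dots,u_k)$, then $c_{k+1}(y)\le c_k(u_k)$.

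(A₃) If an iteration sequence has a subsequence with $x_{k_i}\to z\in X\setminus S$ and $c_{k_i}(x_{k_i})\to c^*\in\mathbb R$, then there is an $i$ with $k_i\ge N_1-1$ such that

$$c_{k_i+1}(y)<c^*\qquad\text{for all }y\in f_{k_i}(x_0,\dots,x_{k_i}).$$

THEOREM 1.1 [1, Theorem 1.1]. *Assumptions* (A₁)–(A₃) *imply that model* (1.1) *is convergent.*

*Proof.* Suppose that an iteration sequence has a subsequence $x_{k_i}\to z\notin S$, and write $v_k=c_k(x_k)$. Take $U$ and $b$ from (A₁), and discard finitely many terms so that $k_i\ge N$ and $x_{k_i}\in U$ for all $i$. Since $k_i<k_i+1\le k_{i+1}$, (A₁) and (A₂) give

$$b\;\le\; v_{k_{i+1}}\;\le\; v_{k_i+1}\;\le\; v_{k_i}.\tag{1.2}$$

Thus $v_{k_i}$ decreases to a real limit $c^*$, and $v_{k_i+1}\ge v_{k_{i+1}}\ge c^*$ for every $i$. This contradicts (A₃) with $y=x_{k_i+1}$. ∎

*Remark 1.* The proof looks only at the iterates near $z$ and their immediate successors. Hence it still works if (A₂) is replaced by the following weaker condition.

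(A₂′) For each iteration sequence and each $z\in X\setminus S$, there is a neighborhood $W$ of $z$ such that $v_n\le v_{m+1}\le v_m$ whenever $N\le m<n$ and $x_m,x_n\in W$.

One only has to use $U\cap W$ in place of $U$.

Before appealing to (A₃), the proof in [1] establishes that the entire sequence $\{v_k\}$ converges to $c^*$ and that $v_k\ge c^*$ for all large $k$. Neither assertion follows from (A₁) and (A₂′), as the next example shows. They are therefore not concealed in (1.2).

EXAMPLE 1.1. Let $X=\{0,1,2\}$ be discrete, $S=\{1,2\}$, $l=1$, and $N_1=0$. Let the process run through the cycle $0\to1\to2\to0$, and put

$$c_k(0)=c_k(1)=0,\qquad c_k(2)=-1.$$

Then (A₁) and (A₂′) hold with $U=W=\{0\}$ and $b=0$. Along the visits to $0$, relation (1.2) holds and $c^*=0$, so our argument correctly detects that (A₃) fails. However, $\{v_k\}$ has no limit, and $v_k<c^*$ infinitely often.

*Remark 2.* After the choice of a subsequence, the proof uses the three assumptions and the convergence of one bounded monotone sequence. Each of these four ingredients is needed.

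EXAMPLE 1.2. Let $X=\{0,1\}$ be discrete, $S=\{1\}$, $l=1$, $N_1=0$, and $f_k(x_0,\dots,x_k)=\{x_k\}$. The zero sequence shows that this model is not convergent. Let each $c_k$ be a constant $a_k$.

(a) For $a_k=-k$, (A₂) holds and (A₃) holds vacuously. Only (A₁) fails.

(b) For $a_k=k$, (A₁) holds and (A₃) holds vacuously. Only (A₂) fails.

(c) For $a_k=0$, only (A₃) fails.

(d) Let $\{a_k\}$ be any nonincreasing sequence that is bounded below. Then (A₁) and (A₂) hold, so Theorem 1.1 forces (A₃) to fail. In particular, some subsequence of $\{a_k\}$ has a real limit, and by monotonicity so does $\{a_k\}$. Thus Theorem 1.1 itself implies the convergence of bounded monotone sequences.

## 2

### 2.1. *Convergence of the Iterates*

From now on $S=\{s^*\}$. The passage from Theorem 1.1 to convergence of the iterates is the usual compactness argument, as in [1].

THEOREM 2.1 [1, Theorem 2.1]. *If* (A₁)–(A₃) *hold and $S=\{s^*\}$, then every iteration sequence contained in a compact set $C\subseteq X$ converges to $s^*$.*

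*Proof.* Otherwise, for some open neighborhood $G$ of $s^*$, infinitely many terms lie in the compact set $C\setminus G$. The sequence then has an accumulation point in that set, contrary to Theorem 1.1. ∎

### 2.2. *Liapunov Functions for l-Step Methods*

Now let $f_k:X^l\to2^X$, and consider the process

$$x_{k+1}\in f_k(x_{k-l+1},\dots,x_k)\qquad(k\ge l-1).\tag{2.1}$$

Write $u=(u_1,\dots,u_l)$ for a point of $X^l$. The assumptions are the following.

(C₁) If $u_l=s^*$, then $f_k(u)=\{s^*\}$ for all $k\ge l-1$.

(C₂) There is a continuous function $V:X^l\to[0,\infty)$ such that

$$V(u_2,\dots,u_l,y)<V(u_1,\dots,u_l)\tag{2.2}$$

whenever $u_l\ne s^*$ and one of the following holds:

- (i) $y\in f_k(u)$ for some $k\ge l-1$;
- (ii) $(u,y)$ is the limit of pairs $(u^i,y^i)$ with $y^i\in f_{k_i}(u^i)$ and $k_i\to\infty$.

(C₃) The space $X$ is compact.

In the terminology of [1], case (i) makes $V$ a *Liapunov function*, and case (ii) makes it *closed*.

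THEOREM 2.2 [1, Theorem 2.3]. *If* (C₁)–(C₃) *hold, then every sequence satisfying* (2.1) *converges to $s^*$.*

*Proof.* By (C₁) we may assume that $x_k\ne s^*$ for all $k\ge l-1$. Put $w_k=(x_{k-l+1},\dots,x_k)$. By case (i), $V(w_k)$ is decreasing.

Suppose that infinitely many $x_k$ lie outside an open neighborhood $G$ of $s^*$. The space $X^{l+1}$ is compact and first countable, so among their indices we can choose $k_0<k_1<\cdots$ such that $(w_{k_i},x_{k_i+1})$ has a limit $(u,y)$. Then $u_l\notin G$, so $u_l\neq s^*$. Since $k_i+1\le k_{i+1}$,

$$V(w_{k_{i+1}})\le V(w_{k_i+1}).$$

Letting $i\to\infty$ gives $V(u_1,\dots,u_l)\le V(u_2,\dots,u_l,y)$, which contradicts (2.2) in case (ii). ∎

*Remark 1.* If $f_k=f$ for all $k$ and $f$ has a closed graph, then every pair in case (ii) also falls under case (i). Hence the stationary result [1, Theorem 2.4] is included.

*Remark 2.* In [1], Theorem 2.2 is obtained by passing to a single-step process on $X^l$ and checking (A₁)–(A₃) for $c_k=V$. The direct proof also avoids a small difficulty in that reduction. Relation (2.2) gives no information when $u_l=s^*$, so (A₂) need not hold for the new process.

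EXAMPLE 2.1. Let $X=\{0,1\}$ be discrete, $s^*=0$, $l=2$, and $f_k\equiv\{0\}$. Put $V(1,0)=0$ and $V=1$ elsewhere. Conditions (C₁)–(C₃) hold, since (2.2) requires only that $V(1,0)<V(u_1,1)$. The single-step process sends $(1,0)$ to $(0,0)$ at every time $k$, and this step increases $V$. Thus (A₂) fails for every $N_1$, while the proof above applies unchanged.
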